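# THE LIMITS OF ONE-PASS MEMORY COMPRESSION WITH FEATURE-SATURATION UTILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that compresses its memory in one pass can retain nearly half of the optimal utility, and for general monotone submodular utilities it cannot guarantee more. The SOMC framework, however, scores memory with a specific function built on feature saturation. We determine the optimal one-pass ratio for saturation utilities $f(S)=\sum_j\varphi(\sum_{i\in S}a_{ij})$, for every Bernstein function $\varphi$ without linear part and every cap $\mu$ on the entries. The result holds as the largest chunk becomes a vanishing fraction $\beta$ of the token budget $B$, with no restriction on running time. The optimal ratio is a one-dimensional variational constant $\rho_\varphi(\mu)$. Exceeding it by any fixed amount requires keeping $\Omega(n)$ of the $n$ chunks, even with $O(\log n)$ features. A deterministic algorithm attains $(1-\beta)(\rho_\varphi(\mu)-\epsilon)$ with $O(B\epsilon^{-3}\log(1/\epsilon))$ stored tokens.

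For SOMC's logarithm, the constant decreases from a value in $[0.68,0.687)$ as $\mu\to0$ to $1/2$ as $\mu\to\infty$. For the square root with unrestricted entries, it has a closed form between $0.603$ and $0.606$. For SOMC's full streaming objective, which also contains a log-determinant, we obtain bounds that do not meet. If the coverage weight is positive, ratio $0.687$ requires storage exponential in $B$ in dimension $O(B)$. If $\tau_{\rm sat}\le1$, ratio $(1-\beta)(0.53-\epsilon)$ is achievable with storage linear in $B$.

## 1 INTRODUCTION

Long-running language-model agents must decide which parts of their history to keep before they know what comes next. SOMC (Anonymous, 2026) treats this task as monotone submodular maximization under a knapsack constraint. Its one-pass algorithm, STREAMING-SMK, has ratio $(1-\beta)/(2-\beta)-\epsilon$ when no chunk costs more than a fraction $\beta<1/2$ of the budget.

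For arbitrary submodular utilities, the room for improvement is known. Ratio $1/2-\epsilon$ is achievable at every granularity (Hajiaghayi et al., 2026), and $1/2$ cannot be exceeded with small memory (Feldman et al., 2023). These results do not settle the problem that SOMC actually solves. Its streaming stage cannot use the future as a reference set, so it measures coverage by a sum of logarithms of feature loads. Under this utility, covering a feature a second time is still worth something, which is not true in the known hard instances. This raises two questions:

- $\mathcal Q1$: *How much of the optimal saturation utility must every one-pass algorithm lose?*
- $\mathcal Q2$: *Can that limit be reached with storage proportional to the token budget?*

Both questions are answered by an experiment on a single feature. The feature has an exponentially distributed lifetime. While it is alive, the algorithm's chunks hit it at Poisson times. When it dies, the optimum gives it one load, through chunks that the algorithm could not recognize in time. The worst ratio between the two expected utilities is the optimal one-pass ratio.

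Our contributions are the following.

- **A lower bound for every saturation function and entry cap.** No algorithm holding $o(n)$ chunks beats $\rho_\varphi(\mu)$, however fine the chunks are (Theorem 1).
- **A lower bound for SOMC with fixed parameters.** For any $\tau_{\rm sat}$ and any weights with $\lambda_{\rm cov}>0$, ratio $0.687$ requires $e^{\Omega(B)}$ stored chunks (Theorem 2).
- **A matching algorithm.** FORECAST-SMK approaches $\rho_\varphi(\mu)$ on fine-grained streams with storage linear in $B$. On such streams it also exceeds $1/2$ for the full SOMC objective when $\tau_{\rm sat}\le1$ (Theorem 3). We do not bound its running time.
- **Values of the threshold.** We locate the small-entry limit for the logarithm within $0.007$, and give a closed form for all powers $x^\gamma$, $0<\gamma<1$, with unrestricted entries (Theorem 4).

## 2 RELATED WORK

### 2.1 STREAMING SUBMODULAR OPTIMIZATION

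Thresholding gives ratio $1/2-\epsilon$ under a cardinality constraint (Badanidiyuru et al., 2014; Kazemi et al., 2019). Hajiaghayi et al. (2026) obtain the same ratio under a knapsack constraint. The closest lower bound to ours is the $1/2$ bound of Feldman et al. (2023) for coverage functions. We use their idea of hiding optimal elements among decoys that later elements cover. To it we add time-varying loads, and costs equal to marginal values.

Our storage model is that of Huang et al. (2020). Accepting elements in small fractions follows Alaluf et al. (2020). Our handling of value guesses follows SOMC, which builds on Cui et al. (2025).

### 2.2 CONCAVE UTILITIES

Sums of concave functions of feature loads, usually square roots or logarithms, are common in data selection (Kirchhoff & Bilmes, 2014). Offline concave coverage is governed by the Poisson concavity ratio (Barman et al., 2021; Fahrbach et al., 2026), which is a computational threshold. We know of no earlier work that determines the one-pass threshold as a function of the concave function.

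Devanur & Jain (2012) determine the optimal competitive ratio of online fractional matching with concave returns; see also Kesselheim et al. (2026). Our small-entry limit, and the differential inequality with which we estimate it, come from their analysis. Their algorithm allocates divisible items irrevocably. Our lower bounds hold against algorithms that store many indivisible chunks and choose among them after the stream ends.

We also use the concavity of Poisson rounding (Dughmi et al., 2011), a lattice argument of Topkis (1978), pipage rounding (Ageev & Sviridenko, 2004; Calinescu et al., 2011), and surrogate log-determinants (Eghbali et al., 2018).

## 3 PRELIMINARY

### 3.1 STREAMING SETTING

Chunks $1,\dots,n$ arrive in order, with positive integer costs $c_i\le\beta B$. We call $\beta$ the granularity. A set $S$ is feasible if $c(S)\le B$, and $\mathrm{OPT}$ is a best feasible set.

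An algorithm sees the cost and all features of each arriving chunk. It may compute and remember anything, but a dropped chunk never returns. Its output $Q$ must be a feasible set of chunks that it still holds.

### 3.2 PROBLEM FORMULATION

A *saturation function* is a finite, nonzero function of the form
$$\varphi(x)=\int_0^\infty(1-e^{-\omega x})\,\nu(d\omega),\qquad x\ge0,$$
where $\nu$ is a positive measure. These are the Bernstein functions without linear part. They are concave and strictly increasing, and include $\log(1+x)$, $x/(1+x)$ and $x^\gamma$ for $0<\gamma<1$.

For $\mu\in(0,\infty]$, a *$(\varphi,\mu)$-instance* has utility
$$f(S)=\sum_{j=1}^d\varphi\Big(\sum_{i\in S}a_{ij}\Big),\qquad 0\le a_{ij}\le\mu .$$

In SOMC, chunk $i$ has a unit embedding $\mathbf e_i$. Its feature vector $\mathbf z_i$ lists the positive and negative parts of $\mathbf e_i$, scaled to have sum one. The streaming objective is $f_{\rm str}=\lambda_{\rm cov}f_{\rm sat}+\lambda_{\rm div}f_{\rm div}$, where
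$$f_{\rm sat}(S)=\frac1{\tau_{\rm sat}}\sum_j\log\Big(1+\tau_{\rm sat}\sum_{i\in S}z_{ij}\Big),\qquad f_{\rm div}(S)=\log\det\Big(I+\sum_{i\in S}\mathbf e_i\mathbf e_i^\top\Big).$$
Up to scaling, $f_{\rm sat}$ is a $(\log(1+x),\mu)$-instance with $\mu=\tau_{\rm sat}\max_{ij}z_{ij}$.

## 4 METHODOLOGY

### 4.1 OVERVIEW

A *profile* describes the load that the adversary offers a feature over time. The lower bound turns a profile into a stream. The algorithm values its current memory by the outcome of the worst profile that could still follow. Because both arguments range over the same profiles, their bounds meet.

### 4.2 THE THRESHOLD

Split a load $u\ge0$ into *pieces*
$$u^{(\ell)}=\min\{\mu,\,[u-(\ell-1)\mu]_+\},\qquad \ell=1,2,\dots$$
When $\mu=\infty$, the only piece is $u$. Formally, a profile is a step function $h:[0,\infty)\to[0,\infty)$ with bounded support and finitely many rational breakpoints.

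Let $\Pi_1,\Pi_2,\dots$ be unit-rate Poisson processes on $[0,\infty)$ and let $\sigma\sim\mathrm{Exp}(1)$, all independent. Define
$$Y_h=\sum_{\ell}\ \sum_{s\in\Pi_\ell,\ s<\sigma}h(s)^{(\ell)},\qquad 
\rho_\varphi(\mu)=\inf_{h\ne0}\frac{\mathbb E\,\varphi(Y_h)}{\mathbb E\,\varphi(h(\sigma))}.\tag{1}$$
For $\varphi(x)=\log(1+x)$ we write $\rho_{\log}$. Replacing $Y_h$ by its mean given $\sigma$ defines
$$\rho_0=\inf_{h\neq0}\frac{\mathbb E\log(1+\int_0^\sigma h)}{\mathbb E\log(1+h(\sigma))}.\tag{2}$$

### 4.3 LOWER BOUNDS

**Theorem 1 (Saturation lower bound).** *Fix a saturation function $\varphi$, a cap $\mu\in(0,\infty]$, and $\epsilon,\beta>0$. There is $\kappa>0$ such that the following holds for all sufficiently large $B$ and $n$. Every randomized one-pass algorithm holding at most $\kappa n$ chunks has a $(\varphi,\mu)$-instance on which*
$$\mathbb E f(Q)\le(\rho_\varphi(\mu)+\epsilon)f(\mathrm{OPT}).$$
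*The instance has at most $n$ chunks, $O(\log n)$ features, and granularity at most $\beta$. For the logarithm, it can be taken to be $\tau_{\rm sat}f_{\rm sat}$ for unit embeddings, with $\tau_{\rm sat}=O(\log n)$.*

The next bound fixes every parameter of the SOMC objective and allows the diversity term.

**Theorem 2 (SOMC lower bound).** *Fix $\lambda_{\rm cov}>0$, $\lambda_{\rm div}\ge0$, $\tau_{\rm sat}>0$ and $\epsilon>0$. There is $\kappa>0$ such that, for all sufficiently large $B$, every randomized one-pass algorithm holding at most $e^{\kappa B}$ chunks has a stream on which*
$$\mathbb E f_{\rm str}(Q)\le(\rho_0+\epsilon)f_{\rm str}(\mathrm{OPT}).$$
*The stream has unit embeddings of dimension $O(B)$, costs $O(1)$, and $z_{ij}=O(1/B)$ on all but one feature.*

Both theorems are proved in Appendix B.

### 4.4 ONE-PASS COMPRESSION WITH FORECAST-SMK

Write $\rho=\rho_\varphi(\mu)$. For a random load $X\ge0$, independent of $\sigma$ and the $\Pi_\ell$, define its *forecast*
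$$G(X)=\inf_h\big\{\mathbb E\,\varphi(X+Y_h)-\rho\,\mathbb E\,\varphi(h(\sigma))\big\},\tag{3}$$
where $h=0$ is allowed. For weights $p\ge0$, let $X_j(p)=\sum_ia_{ij}\mathrm{Poi}(p_i)$, with independent Poisson variables. Set
$$F(p)=\sum_j\mathbb E\,\varphi(X_j(p)),\qquad \Phi(p)=\sum_jG(X_j(p)).\tag{4}$$
Let $\delta=1/\lceil19/\epsilon\rceil$. The algorithm thresholds the increments of $\Psi=\Phi+\delta F$.

We use one external result (Cui et al., 2025, Theorem 4.6, as applied in Anonymous, 2026, Appendix C.1). For a monotone submodular $f$, OneStream with $\hbar=2$ maintains a nondecreasing value $H$ with
$$H\le f(\mathrm{OPT}_t)\le16H$$
after each prefix of length $t$, where $\mathrm{OPT}_t$ is the optimum of that prefix. It holds a constant number of sets, each of cost less than $2B$.

**Algorithm 1** FORECAST-SMK

For each arriving chunk $i$:

1. Update $H$. If $H=0$, move to the next chunk.
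2. Delete all guesses $v<\delta H$. Activate each missing integer power $v$ of $1+\delta$ in $[\delta H,H/\delta]$, with $p^v=0$.
3. For each active $v$ with $\langle c,p^v\rangle<B/\delta$, increase $p^v_i$ in steps of $\delta$ as long as
$$p_i^v<1\quad\text{and}\quad\Psi(p^v+\delta\mathbf 1_i)-\Psi(p^v)\ge\delta vc_i/B .$$
4. Keep the chunks that have positive weight under some active guess.

At the end, return the best feasible subset of the kept chunks.

**Theorem 3 (FORECAST-SMK guarantee).** *Let $\epsilon\in(0,1/3)$. On every $(\varphi,\mu)$-instance of granularity $\beta$, the deterministic algorithm FORECAST-SMK stores $O(B\epsilon^{-3}\log(1/\epsilon))$ tokens and returns $Q$ with*
$$f(Q)\ge(1-\beta)(\rho_\varphi(\mu)-\epsilon)f(\mathrm{OPT}).$$
*With a different pair $(F,\Phi)$ and the same storage, it has ratio $(1-\beta)(0.53-\epsilon)$ for $f_{\rm str}$, for all nonnegative weights and all $\tau_{\rm sat}\le1$.*

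The proof is in Appendix C. The algorithm's state consists only of stored chunks, their weights, and the value estimate.

## 5 EVALUATING THE THRESHOLD

**Theorem 4 (Values).**

*(a) For every saturation function, $\rho_\varphi(\mu)$ is nonincreasing in $\mu$ and at least $1/2$.*

*(b) For the logarithm,*
$$\frac{\rho_0}{1+\mu/2}\le\rho_{\log}(\mu)\le\rho_0,\qquad0.68\le\rho_0<0.687,\qquad\lim_{\mu\to\infty}\rho_{\log}(\mu)=\frac12 .$$

*(c) For $\varphi(x)=x^\gamma$ with $0<\gamma<1$, and independent uniform $U_1,U_2,\ldots\in[0,1]$,*
$$\rho_\varphi(\infty)=\mathbb E\Big[\Big(\sum_{k\ge1}(U_1\cdots U_k)^{1/\gamma}\Big)^{\gamma}\Big].$$
*For the square root, this lies between $0.603$ and $0.606$.*

Appendix D contains the proof. Table 1 collects the consequences.

**Table 1:** Optimal one-pass ratios as $\beta\to0$. The best previous guarantee known to us is $1/2-\epsilon$ in every row.

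| Utility | Optimal ratio |
|---|---|
| $f_{\rm sat}$ with $\tau_{\rm sat}z_{ij}\le\mu$, $\tau_{\rm sat}$ arbitrary | exactly $\rho_{\log}(\mu)$ |
| The same, as $\mu\to0$ | exactly $\rho_0\in[0.68,0.687)$ |
| The same, as $\mu\to\infty$ | exactly $1/2$ |
| Square root, arbitrary entries | exactly $\mathbb E\sqrt{U_1^2+U_1^2U_2^2+\cdots}$ |
| $f_{\rm str}$ with fixed $\lambda_{\rm cov}>0$, $\lambda_{\rm div}\ge0$, $\tau_{\rm sat}\le1$ | in $[0.53,0.687)$ |

The entry cap thus acts as a second granularity parameter. With SOMC's setting $\tau_{\rm sat}=1$, if no feature carries more than 1% of a chunk's mass, then ratio $0.676$ is achievable for $f_{\rm sat}$ on sufficiently fine chunks.

## 6 CONCLUSION

For saturation utilities and fine-grained chunks, storage linear in the budget approaches $\rho_\varphi(\mu)$, and any fixed improvement requires storing a constant fraction of the stream. We have not determined the exact ratio when the diversity term is present, or when $\tau_{\rm sat}$ is fixed and features may be concentrated. We also give no efficient implementation of the forecast. Our lower bounds use growing dimension, so they do not apply to an embedding model of fixed dimension.

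# APPENDIX

## A PROPERTIES OF POISSON LOADS

A function $\Phi$ of nonnegative vectors has *diminishing returns* if
$$\Phi(p+p'+p'')+\Phi(p)\le\Phi(p+p')+\Phi(p+p'')\qquad\text{for all }p,p',p''\ge0.$$
Separately written Poisson variables are independent.

**Lemma 1.** *Let $w_i\ge0$, and let $X\ge0$ be integrable and independent of the Poisson variables. Then $\mathbb E\,\varphi(X+\sum_iw_i\mathrm{Poi}(p_i))$ is concave and nondecreasing in $p$, and has diminishing returns. None of the following replacements decreases it:*

*(a) $\mathrm{Poi}(p_i)$ by a Bernoulli variable of mean $p_i\le1$;*

*(b) $(w+w')\mathrm{Poi}(t)$ by $w\,\mathrm{Poi}(t)+w'\mathrm{Poi}(t)$;*

*(c) $\sum_\ell u^{(\ell)}\mathrm{Poi}(t)$ by $\sum_kw_k\mathrm{Poi}(t)$, where $w_k\in[0,\mu]$ and $\sum_kw_k=u$.*

*Proof.* The expectation equals
$$\int\Big(1-\mathbb E[e^{-\omega X}]\exp\Big(-\sum_ip_i(1-e^{-\omega w_i})\Big)\Big)\nu(d\omega).$$
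Each integrand has the three stated properties. Part (a) follows from $1-y\le e^{-y}$, and (b) from subadditivity of $w\mapsto1-e^{-\omega w}$.

For (c), repeatedly take two of the $w_k$ that lie strictly between $0$ and $\mu$. Move mass from the smaller to the larger until one reaches $0$ or $\mu$. By concavity this does not increase $\sum_k(1-e^{-\omega w_k})$, and it ends at the pieces of $u$. □

## B ANALYSIS OF THE LOWER BOUNDS

### B.1 THE HARD STREAM

Fix a nonzero profile $h$ supported in $[0,T)$, with $T$ an integer. Take a small $\theta>0$ such that $T$ and all breakpoints are multiples of $\theta$. There are $R=T/\theta$ phases. Let $h_r$ be the value of $h$ on $[(r-1)\theta,r\theta)$, and let $q=1-e^{-\theta}$.

Each feature $j\in\{1,\dots,d\}$ has an independent lifetime $\sigma_j\sim\mathrm{Exp}(1)$. It is *alive* in phase $r$ if $\sigma_j\ge(r-1)\theta$. Phase $r$ uses a list of $N$ sets of features:

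- The *hidden* set $\{j:(r-1)\theta\le\sigma_j<r\theta\}$ occupies a uniformly random position.
- Each other position holds a *decoy* set, which contains every alive feature independently with probability $q$.

Each set is presented as a group of chunks, by a rule that depends only on the set and on $r$. Conditional on the hidden positions, the features are independent and identically distributed.

**Lemma 2.** *An algorithm holding at most $M$ chunks outputs a chunk of a hidden group with probability at most $RM/N$.*

*Proof.* Condition on the earlier phases and their hidden positions. By memorylessness, the hidden set of phase $r$ also contains every alive feature independently with probability $q$. The $N$ sets are therefore i.i.d., and the hidden position is independent of everything seen up to the end of the phase. At that time the algorithm holds chunks from at most $M$ groups. A union bound over the phases finishes the proof. □

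In both proofs below, we bound the ratio outside events of small probability, and count it as $1$ on those events. Averaging then gives a fixed stream with the claimed expected ratio.

### B.2 SATURATION UTILITIES

*Proof of Theorem 1.* Let $\xi>0$ be small. Choose $h$ whose ratio in (1) is at most $\rho_\varphi(\mu)+\xi$, and put $V=\mathbb E\varphi(h(\sigma))$.

A *type* is a pair $(r,\ell)$ with $h_r^{(\ell)}>0$. There are $\Theta(1/\theta)$ types. The group of a set $A$ in phase $r$ has one chunk for each type $(r,\ell)$, with feature vector $h_r^{(\ell)}\mathbf 1_A$. The union $O$ of the hidden groups gives feature $j$ load $h(\sigma_j)$, so $\mathbb Ef(O)=dV$.

**Decoy sets.** For a vector $k\ge0$ indexed by types, let
$$F_\theta(k)=\mathbb E\,\varphi\Big(\sum_{(r,\ell):\,(r-1)\theta\le\sigma}h_r^{(\ell)}\,\mathrm{Poi}(\theta k_{r\ell})\Big).$$
This function is concave by Lemma 1. Condition on the hidden positions. Fix a set $S$ of stream positions holding decoy chunks, with $k_{r\ell}$ of each type.

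A Bernoulli variable of mean $q$ is distributed as $\min\{1,\mathrm{Poi}(\theta)\}$. Replacing each membership indicator by $\mathrm{Poi}(\theta)$ therefore cannot decrease a feature's expected value. By Lemma 1(b), neither can giving chunks of the same group independent Poisson variables. Hence
$$\mathbb Ef(S)\le dF_\theta(k).\tag{5}$$

At $k=\mathbf 1$, the load is $Y_h$ with $\sigma$ rounded up to the end of its phase. By dominated convergence, $F_\theta(\mathbf 1)\le(\rho_\varphi(\mu)+2\xi)V$ for small $\theta$.

**Costs.** Let $\pi=\nabla F_\theta(\mathbf 1)$. If $L$ is the load at $k=\mathbf 1$, then
$$\pi_{r\ell}=\theta\,\mathbb E\big[\mathbf 1\{\sigma\ge(r-1)\theta\}\,(\varphi(L+h_r^{(\ell)})-\varphi(L))\big].$$
The event $\{\sigma>T,\ L=0\}$ has positive probability independent of $\theta$, and the pieces take finitely many positive values. Thus $\pi_{r\ell}=\Theta(\theta)$ uniformly over types, and $\|\pi\|_1=\Theta(1)$.

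Give type $(r,\ell)$ cost $\lfloor B\pi_{r\ell}/\|\pi\|_1\rfloor$. Then $O$ is feasible, and the granularity is $O(\theta)$, which is at most $\beta$ for small $\theta$. For large $B$, every feasible set has $O(1/\theta)$ chunks, and its type vector satisfies $\langle\pi,k\rangle\le(1+\xi)\|\pi\|_1$. Concavity and $F_\theta(0)=0$ give $\|\pi\|_1\le F_\theta(\mathbf 1)$. Therefore
$$F_\theta(k)\le F_\theta(\mathbf 1)+\langle\pi,k-\mathbf 1\rangle\le(1+\xi)(\rho_\varphi(\mu)+2\xi)V.\tag{6}$$

**All feasible sets at once.** Fix $\theta$. Take $N=\Theta(n)$ as large as possible with at most $n$ chunks. There are $n^{O(1)}$ feasible sets of positions. The value of each is a sum of $d$ independent bounded variables. Take $d=\lceil C\log n\rceil$ with $C$ large. By Hoeffding's inequality, with probability $1-o(1)$ all these values are within $\xi dV$ of their means.

On this event, (5) and (6) bound the ratio of every feasible decoy set by $\rho_\varphi(\mu)+O(\xi)$. By Lemma 2, if $\kappa$ is small, the output contains a hidden chunk with probability at most $\xi$. Taking $\xi$ small proves the bound.

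**Normalization.** Let $\varphi(x)=\log(1+x)$, and let $w\le\mu$ be the largest piece. Add $d'=\lceil2\theta d\rceil$ features shared by all chunks, and put $\tau_{\rm sat}=wd'$. When forming chunks, treat any set larger than $d'$ as empty. Since $q\le\theta$, with probability $1-o(1)$ there is no such set if $C$ is large.

Give each chunk equal entries on the new features, chosen so that all its entries sum to $\tau_{\rm sat}$. These entries lie in $[0,w]$. The embedding $\mathbf e_i=a_i/\|a_i\|_2$ then has $\tau_{\rm sat}\mathbf z_i=a_i$, apart from zero coordinates. The new features add at most
$$d'\log(1+O(1/\theta))=O(\theta\log(1/\theta))\,d$$
to any feasible set. This is below $\xi dV$ if $\theta$ was chosen small enough. □

### B.3 THE SOMC OBJECTIVE

*Proof of Theorem 2.* Write $\varphi(x)=\log(1+x)$ and $\tau=\tau_{\rm sat}$. For a lifetime $\sigma$, let
$$x=\theta\sum_{r:\,(r-1)\theta\le\sigma}h_r,$$
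and let $x_j$ be its value at $\sigma_j$. By (2), we can fix $h$ and then $\theta$ so that $\mathbb E\varphi(x)\le(\rho_0+\epsilon/2)V$, where $V=\mathbb E\varphi(h(\sigma))$. Put
$$m_r=qe^{-(r-1)\theta}d,\qquad y_r=\mathbb E[\varphi'(x)\mid\sigma\ge(r-1)\theta].$$

Let $\xi>0$ be small. The group of a set $A$ in phase $r$ consists of $\lceil h_rm_r/\tau\rceil$ identical chunks. Each costs $c_r=\lceil y_r/\xi\rceil$ and has embedding proportional to $\mathbf 1_{\{0\}}+d^{-3/4}\mathbf 1_A$, where $0$ is one extra coordinate. Thus
$$z_{ij}=\frac1{|A|+d^{3/4}}\qquad\text{for } j\in A.$$
Let $d$ be the largest integer for which the union $O$ of the hidden groups is feasible. Then $d=\Theta(B)$ and $\tau B\le\sum_rc_rh_rm_r+O(1)$. Let $N=\lceil e^{2\kappa B}\rceil$.

Consider the following conditions:

- every set $A$ of phase $r$ satisfies $\big||A|-m_r\big|\le\xi m_r$;
- every decoy set $A$ of phase $r$ satisfies $\sum_{j\in A}\varphi'(x_j)\le(1+\xi)m_ry_r$;
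- $\sum_j(\varphi(x_j)-x_j\varphi'(x_j))\le d\,(\mathbb E[\varphi(x)-x\varphi'(x)]+\xi)$.

These are $O(N)$ inequalities on sums of $d$ independent bounded variables, and each fails with probability $e^{-\Omega(d)}$. For small $\kappa$, all hold with probability $1-o(1)$. Assume that they do. Then $z_{ij}=O(1/B)$ for $j\neq0$, and
$$\tau f_{\rm sat}(O)\ge(1-O(\xi))\sum_rm_r\varphi(h_r)=(1-O(\xi))\,dV.$$

Let $S$ be a feasible set of decoy chunks, so $|S|\le B$. Bounding $\varphi$ by its tangent at $x_j$ gives
$$\tau f_{\rm sat}(S)\le\log(1+\tau B)+\sum_{j\ge1}\big(\varphi(x_j)-x_j\varphi'(x_j)\big)+\tau\sum_{i\in S}\sum_{j\ge1}z_{ij}\varphi'(x_j).$$
For a chunk of phase $r$, the innermost sum is at most $(1+O(\xi))y_r\le(1+O(\xi))\xi c_r$. The last term is therefore at most $(1+O(\xi))\xi\tau B$. Moreover,
$$\xi\tau B\le\sum_r(y_r+\xi)h_rm_r+O(1)=\frac q\theta\,d\,\mathbb E[x\varphi'(x)]+O(\xi d).$$
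Since $q\le\theta$, we obtain $\tau f_{\rm sat}(S)\le d\,(\mathbb E\varphi(x)+O(\xi))$.

Finally, Hadamard's inequality gives
$$f_{\rm div}(S)\le\sum_{j\ge0}\log\Big(1+\sum_{i\in S}e_{ij}^2\Big)\le\log(1+B)+Bd^{-1/2}=o(d).$$
Because $\lambda_{\rm cov}>0$, the ratio of $S$ is at most $\rho_0+\epsilon/2+O(\xi)$. By Lemma 2, the output contains a hidden chunk with probability $o(1)$. Averaging over the streams that satisfy the three conditions, with $\xi$ small, completes the proof. □

## C ANALYSIS OF FORECAST-SMK

### C.1 CERTIFICATES

Call $(F,\Phi)$ a *$\rho$-certificate* for a normalized monotone submodular $f$ if the following hold.

- **(C1)** Both functions vanish at $0$, are nondecreasing, and have diminishing returns. Their values at $p$ depend only on the chunks in the support of $p$.
- **(C2)** $F$ is concave. On $[0,1]^n$ it is at most the multilinear extension of $f$, that is, the expected value of a set containing each $i$ independently with probability $p_i$.
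- **(C3)** For every $p\ge0$ and every set $O$,
$$\rho f(O)\le F(p+\delta\mathbf 1_O)-\Phi(p)+\delta^{-1}\big(\Phi(p+\delta\mathbf 1_O)-\Phi(p)\big).$$

These conditions are preserved under nonnegative linear combinations.

**Lemma 3.** *The pair (4) is a $\rho_\varphi(\mu)$-certificate for every $(\varphi,\mu)$-instance.*

*Proof.* Lemma 1 gives the claims about $F$. The definition of $\rho$ gives $G(0)=0$, and adding load cannot decrease $G$.

*Diminishing returns.* Let $X,Z,Z'$ be independent nonnegative loads, and let $h,h'$ be profiles. Every piece $u^{(\ell)}$ is nondecreasing in $u$. Using the same $\sigma$ and $\Pi_\ell$ for all profiles, we therefore have
$$Y_{h\wedge h'}+Y_{h\vee h'}=Y_h+Y_{h'},\qquad Y_{h\wedge h'}\le\min\{Y_h,Y_{h'}\}.$$
Concavity of $\varphi$ gives, pointwise,
$$\varphi(X+Y_{h\wedge h'})+\varphi(X+Z+Z'+Y_{h\vee h'})\le\varphi(X+Z+Y_h)+\varphi(X+Z'+Y_{h'}).$$
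Also $\varphi(h\wedge h')+\varphi(h\vee h')=\varphi(h)+\varphi(h')$. Taking expectations, and then infima over $h$ and $h'$, yields
$$G(X)+G(X+Z+Z')\le G(X+Z)+G(X+Z').$$
Adding weight vectors adds independent Poisson loads, so $\Phi$ has diminishing returns.

*Condition (C3).* Fix a feature $j$, and put $X=X_j(p)$ and $u=\sum_{o\in O}a_{oj}$. In (3), use a profile that equals $u$ on $[0,\delta)$ and then continues as an arbitrary shifted profile. Its Poisson points in $[0,\delta)$ contribute $Z=\sum_\ell u^{(\ell)}\mathrm{Poi}(\delta)$. If $\sigma<\delta$, the added load is at most $Z$. Otherwise, by memorylessness, the experiment restarts from load $X+Z$. Hence
$$G(X)\le(1-e^{-\delta})\big(\mathbb E\varphi(X+Z)-\rho\varphi(u)\big)+e^{-\delta}G(X+Z).$$

By Lemma 1(c), the right side does not decrease when $X+Z$ is replaced by $X'=X_j(p+\delta\mathbf 1_O)$. Rearranging gives
$$\rho\varphi(u)\le\mathbb E\varphi(X')-G(X)+\frac{G(X')-G(X)}{e^\delta-1}.$$
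Use $G(X')\ge G(X)$ and $e^\delta-1\ge\delta$, and sum over $j$. □

**Lemma 4.** *If $\|v_i\|_2\le1$ for all $i$, then $f(S)=\log\det(I+\sum_{i\in S}v_iv_i^\top)$ has a $0.53$-certificate.*

*Proof.* Let $\rho=0.53$, $b=(1-\rho)/\rho$ and $X(p)=\sum_ip_iv_iv_i^\top$. Take
$$F(p)=\log\det\big(I+\tfrac23X(p)\big),\qquad\Phi(p)=(1-\rho)\log\det\big(I+X(p)/b\big).$$
Both are concave. They satisfy (C1) because matrix inversion reverses the semidefinite order.

For (C2), let $S$ contain each $i$ independently with probability $tp_i$, and let $X_S=X(\mathbf 1_S)$ and $Y=(I+X_S)^{-1}$. The marginal value of $i$ with respect to $S\setminus\{i\}$ is at least
$$\log(1+v_i^\top Yv_i)\ge v_i^\top\log(I+Y)v_i\ge v_i^\top(\tfrac32I+X_S)^{-1}v_i .$$
The first step is Jensen's inequality with $\|v_i\|_2\le1$. The second uses $\log(1+y)\ge y/(1+y/2)$. Matrix inversion is convex, so
$$\tfrac{d}{dt}\mathbb Ef(S)\ge\operatorname{tr}\big[X(p)(\tfrac32I+tX(p))^{-1}\big].$$
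Integrating over $t\in[0,1]$ gives (C2).

For (C3), let $p'=p+\delta\mathbf 1_O$ and $W=(I+X(p')/b)^{-1}$, so that $\partial_i\Phi(p')=\rho\,v_i^\top Wv_i$. Apply $\log\det M\le\operatorname{tr}(M-I)$ to $M=W^{1/2}(I+X_O)W^{1/2}$. This gives
$$\rho f(O)\le\rho\operatorname{tr}(W-I)-\log\det W-\Phi(p')+\langle\nabla\Phi(p'),\mathbf 1_O\rangle.\tag{7}$$

For an eigenvalue $x$ of $X(p')$, put $y=x/(b+x)$. The corresponding eigenvalue of $W$ is $1-y$. Since $2b/3>0.59>e^{-\rho}$,
$$(1+\tfrac23x)(1-y)=1-y+\tfrac{2b}3y\ge1-y+ye^{-\rho}\ge e^{-\rho y}.$$
Taking logarithms and summing shows that the first two terms on the right of (7) total at most $F(p')$. Monotonicity and concavity of $\Phi$ now give (C3). □

### C.2 APPROXIMATION ANALYSIS

Fix a $\rho$-certificate with $\rho\le1$. This covers $\rho_\varphi(\mu)$: a constant profile on a long interval, together with Jensen's inequality, shows that $\rho_\varphi(\mu)\le1$.

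For a guess $v$ that is active at the end, define
$$b_v=\langle c,p^v\rangle/B,\qquad s_v=(1+\delta)F(p^v)-vb_v .$$

**Lemma 5.** *For every set $O$ of chunks processed by guess $v$,*
$$\rho f(O)\le s_v+v\,c(O)/B.$$
*In particular, $s_v\ge0$.*

*Proof.* Write $p=p^v$, $\lambda=v/B$ and $\Delta_i=\Psi(p+\delta\mathbf 1_i)-\Psi(p)$. Substituting $\Psi=\Phi+\delta F$ in (C3) and using diminishing returns gives
$$\rho f(O)\le(1+\delta)F(p)-\Psi(p)+\sum_{o\in O}\Delta_o/\delta .\tag{8}$$

Let $\Gamma_i$ be the total increase of $\Psi$ while chunk $i$ was processed. Then $\Psi(p)=\sum_i\Gamma_i$ and $\Gamma_i\ge\lambda c_ip_i$. If $p_o<1$, then $o$ failed a test, so $\Delta_o/\delta\le\lambda c_o$. If $p_o=1$, each of its $1/\delta$ increments gained at least $\Delta_o$, so $\Delta_o/\delta\le\Gamma_o$. In both cases,
$$\Delta_o/\delta\le\lambda c_o+(\Gamma_o-\lambda c_op_o).$$
The terms in parentheses sum to at most $\Psi(p)-\lambda\langle c,p\rangle$. Substituting in (8) proves the claim. □

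*Proof of Theorem 3.* For a $(\varphi,\mu)$-instance, use Lemma 3. For $f_{\rm str}$, apply Lemma 4 to $f_{\rm div}$ and to each feature of $f_{\rm sat}$, and add the certificates with the corresponding weights. A feature is a one-dimensional log-determinant with $v_i=\sqrt{\tau_{\rm sat}z_{ij}}\le1$.

Let $f^*=f(\mathrm{OPT})>0$. For the analysis, append the first power of $1+\delta$ above $H/\delta$ as a guess with $p^v=0$ that has processed nothing.

The prefix preceding the activation of a guess $v$ has optimum at most $16\delta v$. If $b_v<1/\delta$, the guess processed every later chunk. Apply Lemma 5 to the part of $\mathrm{OPT}$ that it processed. By subadditivity,
$$\rho f^*\le s_v+(1+16\delta)v\le(1+16\delta)(s_v+v)\qquad\text{if }b_v<1/\delta.\tag{9}$$

We claim that some $p\in[0,1]^n$, supported on kept chunks, satisfies $\langle c,p\rangle\le B$ and $F(p)\ge(\rho-19\delta)f^*$.

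The smallest guess has $v\le(1+\delta)\delta f^*$. If it has $b_v\le1$, the first inequality of (9) shows that $p=p^v$ works.

Otherwise, there are consecutive guesses $v$ and $v'=(1+\delta)v$ with $b_v>1\ge b_{v'}$. Choose $\alpha\in[0,1]$ so that $p=\alpha p^v+(1-\alpha)p^{v'}$ costs exactly $B$. By concavity,
$$(1+\delta)F(p)\ge\alpha(s_v+vb_v)+(1-\alpha)(s_{v'}+v'b_{v'})\ge\alpha(s_v+v)+(1-\alpha)(s_{v'}+v).$$
Inequality (9) applies to $v'$. Either it also applies to $v$, or $\alpha\le1/b_v\le\delta$. In both cases,
$$F(p)\ge\frac{(1-\delta)\rho f^*}{(1+\delta)^2(1+16\delta)}\ge(\rho-19\delta)f^*,$$
which proves the claim.

By (C2), the multilinear extension at $(1-\beta)p$ is at least $(1-\beta)F(p)$. By submodularity, this extension is convex along every direction $\mathbf 1_i/c_i-\mathbf 1_k/c_k$. We can therefore move along such directions, preserving cost and not decreasing value, until at most one coordinate is fractional. Rounding that coordinate up gives a set of kept chunks with cost at most $(1-\beta)B+\beta B=B$. Its value is at least $(1-\beta)(\rho-\epsilon)f^*$.

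For storage, each guess has $\langle c,p^v\rangle\le B/\delta+B$, and each positive weight is at least $\delta$. Its support therefore costs $O(B/\delta^2)$ tokens. There are $O(\delta^{-1}\log(1/\delta))$ active guesses, and OneStream adds $O(B)$ tokens. □

## D VALUES OF THE THRESHOLD

A nonnegative piecewise continuous $h$ may be used as a test function in (1) or (2). Indeed, profiles that increase to $h$ almost everywhere have no larger numerators, and their denominators converge.

**Lemma 6.** $0.68\le\rho_0<0.687$.

*Proof.* For the upper bound, take $h(s)=e^s(e^s-1)/2$, so that $\int_0^sh=(e^s-1)^2/4$. Substitute $r=e^s-1$ and integrate by parts. The numerator and denominator of (2) become
$$\int_0^\infty\frac{2r\,dr}{(4+r^2)(1+r)}=\frac25(\pi-\log2)<0.9794,$$
$$\int_0^\infty\frac{(2r+1)\,dr}{(r^2+r+2)(1+r)}=\frac{\sqrt7}2\arctan\sqrt7-\frac{\log2}4>1.4266 .$$
Their ratio is below $0.687$.

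For the lower bound, let $\rho=0.68$. Define $P(t)=\sum_{k=0}^5a_kt^k$ by $a_0=1-\rho$ and
$$(k\rho+1-\rho)a_k=a_{k-1}+\Big(\frac k2-1\Big)\sum_{i=1}^{k-1}a_ia_{k-i}.$$
To five decimals, $a_0,\dots,a_5$ are $0.32,\ 0.32,\ 0.19048,\ 0.10654,\ 0.06941,\ 0.05294$. Thus $0.681<P(\rho)<0.682$.

By the recursion, the polynomial
$$E(t)=P(t)\big(1-\rho+t-P(t)\big)-tP'(t)\big(1-P(t)\big)$$
has zero coefficients through degree five and nonnegative coefficients afterwards. So $E\ge0$ on $[0,\rho]$. This implies $tP'<P$ on $(0,\rho)$. Hence $P(t)/t$ decreases strictly on $(0,\rho]$, from $\infty$ to $P(\rho)/\rho>1$.

Define $t(x)=\rho$ when $1+x\le P(\rho)/\rho$. For larger $x$, define $t(x)\in(0,\rho)$ by $1+x=P(t)/t$. Let
$$J(x)=\int_0^xt(y)\,dy,\qquad\eta(t)=t-\rho-\rho\log(t/\rho)=\max_{u\ge0}\{\rho\log(1+u)-tu\}.$$

The function $D(x)=\log(1+x)-J(x)-\eta(t(x))$ vanishes at $0$. On the first range, $D'(x)=1/(1+x)-\rho>0$. On the second,
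$$\frac{dD}{dt}=(1-P)\Big(\frac{P'}P-\frac1t\Big)+\frac{\rho-t}t=-\frac{E(t)}{tP(t)}\le0,$$
and $t$ decreases with $x$. Therefore $D\ge0$.

For a profile $h$, put $x(s)=\int_0^sh$. Then
$$\rho\log(1+h)\le\eta(t(x))+t(x)h\le\log(1+x)-J(x)+\tfrac d{ds}J(x).$$
Multiply by $e^{-s}$ and integrate. The last two terms contribute $[e^{-s}J(x(s))]_0^\infty=0$, so $\rho_0\ge\rho$. □

*Proof of Theorem 4.* When $\mu=\infty$, extend $\Pi_1$ to the real line and set $h=0$ on the negative axis. The points preceding $\sigma$ are $\sigma-\zeta_k$, where $\zeta_1<\zeta_2<\cdots$ is a unit-rate Poisson process independent of $\sigma$. Thus
$$Y_h=\sum_kh(\sigma-\zeta_k),\qquad\mathbb E\big[\varphi(h(\sigma-\zeta_k))\mid\zeta\big]=e^{-\zeta_k}\,\mathbb E\varphi(h(\sigma)).\tag{10}$$

**(a)** Given $\sigma$, apply Lemma 1(c) on each interval where $h$ is constant. This shows that lowering $\mu$ cannot decrease $\mathbb E\varphi(Y_h)$. Keeping only the first term in (10) gives $\rho_\varphi(\infty)\ge\mathbb Ee^{-\zeta_1}=1/2$.

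**(b)** Jensen's inequality gives $\rho_{\log}(\mu)\le\rho_0$. For the other bound, let $X_t=\sum_iw_i\mathrm{Poi}(tp_i)$ with $w_i\le\mu$, and let $x=\sum_ip_iw_i$. Using $\log(1+y)\ge y/(1+y/2)$ and then Jensen's inequality,
$$\frac d{dt}\mathbb E\log(1+X_t)=\sum_ip_i\,\mathbb E\log\Big(1+\frac{w_i}{1+X_t}\Big)\ge\frac x{1+\mu/2+tx}.$$
Integrating gives
$$\mathbb E\log(1+X_1)\ge\log\Big(1+\frac x{1+\mu/2}\Big)\ge\frac{\log(1+x)}{1+\mu/2}.$$
Applied to $Y_h$ given $\sigma$, this proves $\rho_{\log}(\mu)\ge\rho_0/(1+\mu/2)$. Lemma 6 bounds $\rho_0$.

For the limit, take $h=\mu\mathbf 1_{[0,T)}$ and let $\mu\to\infty$. By dominated convergence, the ratio in (1) tends to
$$\frac{\Pr[\Pi_1\text{ has a point before }\min\{\sigma,T\}]}{\Pr[\sigma<T]}=\frac{1+e^{-T}}2 .$$
Let $T\to\infty$ and use (a).

**(c)** Put $D=\sum_ke^{-\zeta_k/\gamma}$. This is distributed as the series in the theorem. By (10), $Y_h^\gamma$ is the $\ell_{1/\gamma}$-norm of the sequence $(h(\sigma-\zeta_k)^\gamma)_k$. Jensen's inequality for this norm, conditional on $\zeta$, gives
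$$\mathbb EY_h^\gamma\ge\mathbb ED^\gamma\cdot\mathbb Eh(\sigma)^\gamma .$$

Conversely, take $h(s)=e^{s/\gamma}$ on $[0,T)$, so that $\mathbb Eh(\sigma)^\gamma=T$. The event $\sigma<T$ contributes at most $T\,\mathbb ED^\gamma$ to $\mathbb EY_h^\gamma$. Its complement contributes at most $e^{-T}e^T\,\mathbb ED^\gamma$. The ratio is thus at most $(1+1/T)\mathbb ED^\gamma$, which proves the formula.

For $\gamma=1/2$, $D$ has the law of $U^2(1+D)$ with $U$ uniform and independent. Its moments are finite by Minkowski's inequality, and this identity gives
$$\mathbb ED=\tfrac12,\qquad\mathbb ED^2=\tfrac12,\qquad\mathbb ED^3=\tfrac23,\qquad\mathbb E\sqrt D=\tfrac12\mathbb E\sqrt{1+D}.$$

On $[0,\infty)$, the function $\sqrt{1+x}$ has positive third derivative and negative fourth derivative. It therefore lies above the quadratic that agrees with it at $0$ and is tangent at $1$. It also lies below its cubic Taylor polynomial at $1/2$. Taking expectations of these two polynomials gives
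$$0.603<\frac{1+\sqrt2}4\le\mathbb E\sqrt D\le\frac{\sqrt6}4\Big(1-\frac1{72}+\frac1{324}\Big)<0.606 .\qquad\square$$
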